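# Selecting a Linear Model Without Fitting It: The Optimal Number of Loss Evaluations

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gradient-free procedures for model selection learn the parameters along with the model, and pay for both with evaluations of the loss. We show that for least squares the model is the cheaper of the two, and we find its cost up to constant factors. Consider a fixed number of candidate regressions with at most $p$ covariates each, a normalized response, and Gram matrices with eigenvalues in a known interval $[1,\kappa]$. Put $\eta_k=2/\{1+T_k(\frac{\kappa+1}{\kappa-1})\}$, where $T_k$ is the Chebyshev polynomial. For every fixed tolerance $\varepsilon\in(\eta_k,\eta_{k-1})$, choosing a candidate whose penalized loss is within $\varepsilon$ of the best takes $\Theta(p^{1-1/k})$ exact evaluations as $p\to\infty$. Fitting one candidate to the same tolerance takes $\Theta(p)$. Noise of relative size $\sigma$ multiplies both counts by $1+\sigma^2p$, in the worst case over noise laws. The upper bound uses $k$ steps of simultaneous perturbation stochastic approximation whose iterates need not approach the minimizer. The lower bound holds for all randomized adaptive algorithms. Both come from a general theorem in which a degree of polynomial approximation determines the exponent of $p$.

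**Keywords** Model selection · Simultaneous perturbation · Query complexity · Mini-batch learning · Chebyshev approximation

## 1 Introduction

Regression models in genomics and other data-rich fields can have so many covariates that even one fit is expensive. Criteria such as AIC [1] and BIC [2] appear to require many fits, because they compare the minimized losses of all candidates. Wang, Xie and Xu [3] proposed to avoid this by learning the model and its parameters in a single run. Their method extends Spall's simultaneous perturbation stochastic approximation (SPSA) [4] and sees the data only through noisy values of the loss. Their theory concerns local convergence and does not count evaluations. It leaves a basic question open: how many loss evaluations does choosing the model require, and must the parameters be learned along the way?

The cost of learning the parameters has been studied at length. Lower bounds for noisy evaluations appear in [5, 6], and recent bounds for exact evaluations appear in [7–9]. These bounds grow at least linearly with the dimension. However, they concern the location of the minimizer, whereas an information criterion needs only the minimum value.

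In sampling problems, a value can be cheaper than a fit. Dicker [10] and Verzelen and Gassiat [11] estimated the explained variance from about $\sqrt p$ observations when the design covariance is known. The work closest to ours is that of Kong and Valiant [12]. For an unknown covariance, they used polynomial approximation to obtain estimators based on $O(p^{1-1/k})$ observations, with lower bounds that match up to constant factors in the accuracy. Each of their observations consists of $p+1$ numbers and is drawn passively. A loss evaluation returns one number, at a point that may depend on everything seen so far. Their bounds therefore do not settle our question in either direction.

Related phenomena occur in query complexity. The exponent $1-1/k$ governs the classical complexity of the $k$-fold Forrelation problem [13–16], where a query reads one input entry. Entry queries also underlie the constant-time quadratic minimization of [17], whose error is on the scale $p^2$ for bounded entries. Polynomial approximation governs the cost of matrix functions under entry queries [18] and matrix–vector products [19]. Loss evaluations are adaptive linear measurements, for which measurement–round tradeoffs in matrix recovery were proved in [20].

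In this paper we answer the question for least squares with bounded condition number and fixed tolerance. The results are of three kinds.

(i) We determine, up to constant factors, the number of evaluations needed to estimate any continuous spectral functional of the loss, at every tolerance outside a discrete set of thresholds (Theorem 1).

(ii) For selection among a fixed number of candidates, we obtain the order $(1+\sigma^2p)p^{1-1/k}$ and the exact tolerances at which $k$ changes (Theorem 2). This is smaller than the cost of one fit by a factor $p^{1/k}$.

(iii) For $p+1$ nested models the same upper bound holds, and the lower bound holds up to a factor of two in the tolerance (Corollary 1).

To our knowledge, neither the sublinear upper bounds nor the matching lower bounds were known for loss evaluations. The main difficulty is the lower bound, since an adaptive algorithm can aim each query at whatever structure it has already found.

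Section 2 gives the algorithm and the general theorem. Section 3 applies them to model selection, and Section 4 discusses limitations. The proofs are in the Appendix.

## 2 Methods

### 2.1 Background on SPSA

Let $(x_i,y_i)\in\mathbb R^p\times\mathbb R$, $i=1,\dots,n$, be data with $n^{-1}\sum_i y_i^2=1$. The least-squares loss is

$$
L(\theta)=\frac1n\sum_{i=1}^n(y_i-x_i^T\theta)^2=1-2b^T\theta+\theta^TA\theta, \tag{1}
$$

where $A=n^{-1}\sum_i x_ix_i^T$ and $b=n^{-1}\sum_i y_ix_i$. Its minimum is $L^*=1-b^TA^{-1}b$. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. Throughout, the eigenvalues of $A$ lie in $[1,\kappa]$.

An algorithm has no direct access to $A$ or $b$. It chooses points $\theta$ and receives measurements $\hat L(\theta)$ of $L(\theta)$. Averaging $r$ of Spall's gradient estimates [4] gives

$$
\hat g(\theta)=\frac1r\sum_{l=1}^r\frac{\hat L(\theta+c_\theta\Delta_l)-\hat L(\theta-c_\theta\Delta_l)}{2c_\theta}\,\Delta_l,
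\qquad c_\theta^2=\frac{1+|\theta|^2}{p}, \tag{2}
$$

where the $\Delta_l$ are independent and uniform on $\{-1,1\}^p$.

### 2.2 Scoring a Model by SPSA

For a continuous function $f$ on $[1,\kappa]$, define

$$
\Phi_f=b^Tf(A)A^{-1}b=\int f\,d\omega .
$$

Here $\omega$ is the spectral measure of $A$ at the vector $A^{-1/2}b$. Its total mass is $\Phi_1=1-L^*\le1$, the fraction of variance explained. The relevant approximation error is

$$
e_k(f)=\min_{\deg P\le k}\ \max\Big\{|P(0)|,\ \max_{1\le x\le\kappa}|f(x)-P(x)|\Big\}. \tag{3}
$$

This is the error of uniform approximation on $\{0\}\cup[1,\kappa]$ with the convention $f(0)=0$, so $e_k(f)\downarrow0$. Let $P$ attain the minimum, and write

$$
P(x)=P(0)+\sum_{j=1}^k w_j\{1-(1-x/\kappa)^j\}.
$$

**Algorithm 1** SPSA scoring

**Input:** degree $k$, coefficients $P(0),w_1,\dots,w_k$, number of perturbations $r$

1. **set** $\theta_0=0$
2. **for** $j=1,\dots,k$, **compute** $\theta_j=\theta_{j-1}-\hat g(\theta_{j-1})/(2\kappa)$ by (2)
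3. **set** $\bar\theta=\sum_jw_j\theta_j$ and $t=(1+|\bar\theta|^2)^{1/2}$
4. **evaluate** the loss $r$ times at each of $\pm\bar\theta/t$
5. **return** $\displaystyle\hat\Phi=P(0)+\frac{t}{4r}\sum_{l=1}^r\{\hat L_l(-\bar\theta/t)-\hat L_l(\bar\theta/t)\}$

**Remark 1** When $r\ll p$, the gain $1/(2\kappa)$ is too large for convergence, and $|\bar\theta|$ may be of order $\sqrt p$. The iterates nevertheless have the same means as those of exact gradient descent. Step 5 cancels the quadratic part of the loss and reads only $b^T\bar\theta$, which can have small variance even when $\bar\theta$ is useless as a fit. The variance calculation is akin to those in [12, 16].

### 2.3 Mini-Batch Evaluations

Suppose that $n^{-1}\sum_i(y_i-x_i^T\theta)^4\le KL(\theta)^2$ for all $\theta$. Let each evaluation average the squared residuals over a fresh mini-batch of $n_b$ observations, sampled with replacement. The result is unbiased, with variance at most $KL(\theta)^2/n_b$. Since $L(\theta)\le2\kappa(1+|\theta|^2)$, Assumption 2 below holds with $\sigma^2=4K\kappa^2/n_b$. For fixed $K$, our upper bounds then become $O\{(1+p/n_b)p^{1-1/k}\}$ mini-batch evaluations, whatever the value of $n$.

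### 2.4 Theoretical Results

**Assumption 1** *(Conditioning)* The loss has the form (1), with $I\preceq A\preceq\kappa I$ and $b^TA^{-1}b\le1$. The constant $\kappa>1$ is known.

Every such pair $(A,b)$ is generated by some data set with $n\ge p+1$, for any prescribed normalized response.

**Assumption 2** *(Measurement noise)* Given the past and the query $\theta$, the measurement $\hat L(\theta)$ has mean $L(\theta)$ and variance at most $\sigma^2(1+|\theta|^2)^2$. The constant $\sigma\ge0$ is known.

The *cost* of a task is the least $Q$ for which some algorithm using at most $Q$ evaluations succeeds with probability at least $2/3$, for every loss and noise satisfying these assumptions. Algorithms may be randomized and adaptive. They may query any point and perform unlimited computation.

**Theorem 1** *Fix $\kappa>1$, a continuous function $f$, an integer $k\ge1$, and $\varepsilon$ with $e_k(f)<\varepsilon<e_{k-1}(f)$. There are positive constants $c,C,p_0$, depending only on these quantities, such that for all $p\ge p_0$ and $\sigma\ge0$ the cost $Q$ of estimating $\Phi_f$ within $\varepsilon$ satisfies*

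$$
c\,(1+\sigma^2p)\,p^{1-1/k}\ \le\ Q\ \le\ C\,(1+\sigma^2p)\,p^{1-1/k}.
$$

*Algorithm 1 attains the upper bound for all $p\ge1$ whenever $\varepsilon>e_k(f)$. The lower bound holds already for Gaussian noise.*

*Proof* See Appendices A.1–A.5. □

For comparison we record the cost of fitting. This order is familiar (see, for example, [6]), and we include a proof in our normalization.

**Proposition 1** *Fix $\kappa>1$ and $\varepsilon\in(0,1)$. As $p\to\infty$, the cost of finding $\hat\theta$ with $L(\hat\theta)\le L^*+\varepsilon$ is $\Theta\{(1+\sigma^2p)p\}$, uniformly in $\sigma\ge0$.*

*Proof* See Appendix A.6. □

**Remark 2** Theorem 1 says that evaluations reveal the moments $b^Tb,\ b^TAb,\ b^TA^2b,\dots$ one at a time. The $k$th becomes available at the budget $(1+\sigma^2p)p^{1-1/k}$. With a much smaller budget, no strategy improves on the worst-case accuracy permitted by the first $k-1$ moments.

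**Remark 3** The lower bound starts from moment-matching priors, a classical device in functional estimation [21]. We interpolate between the priors, in the spirit of [14], and condition on a Krylov space, as is common in matrix–vector lower bounds such as [22]. The decisive step is Lemma 1, which bounds what adaptive linear measurements reveal about a Gaussian polynomial. Its proof combines a discrete Clark–Ocone argument with Wick calculus [23].

## 3 Applying the Theory to Statistical Models

### 3.1 Selection Among Candidate Regressions

Consider $N$ candidate models with a common response and at most $p$ covariates each. Their losses $L_1,\dots,L_N$ each satisfy Assumption 1. An evaluation names one candidate and a parameter value for it. Given penalties $\lambda_j\ge0$, the criterion of candidate $j$ is $\mathrm{IC}_j=L_j^*+\lambda_j$. We call $j$ *$\varepsilon$-optimal* if $\mathrm{IC}_j\le\min_i\mathrm{IC}_i+\varepsilon$.

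Let $z(x)=(\kappa+1-2x)/(\kappa-1)$ and $\eta_k=2/\{1+T_k(z(0))\}$. Then

$$
e_k(1)=\eta_k/2. \tag{4}
$$

Indeed, $P(x)=1-T_k(z(x))/\{1+T_k(z(0))\}$ has error $\eta_k/2$ in (3). Conversely, if a polynomial $P$ of degree at most $k$ has error $\delta$, then Chebyshev's extremal inequality gives $1-\delta\le|1-P(0)|\le\delta T_k(z(0))$. Hence $\delta\ge\eta_k/2$.

**Theorem 2** *Fix $\kappa>1$, $N\ge2$, $k\ge1$ and $\varepsilon\in(\eta_k,\eta_{k-1})$. As $p\to\infty$, the worst-case cost of selecting an $\varepsilon$-optimal candidate is*

$$
\Theta\{(1+\sigma^2p)\,p^{1-1/k}\},
$$

*uniformly in $\sigma\ge0$. The upper bound requires only $\varepsilon>\eta_k$, and its constant grows at most like $N\log N$.*

*Proof* See Appendix A.7. □

The first thresholds are $\eta_0=1$, $\eta_1=1-1/\kappa$ and $\eta_2=\{(\kappa-1)/(\kappa+1)\}^2$. For large $k$, $\eta_k\sim4\{(\sqrt\kappa-1)/(\sqrt\kappa+1)\}^k$. Table 1 gives an example.

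**Table 1** Order of the number of exact evaluations when $\kappa=2$

| Tolerance $\varepsilon$ | Selecting a model | Fitting one model |
|---|---|---|
| $(1/2,\ 1)$ | $1$ | $p$ |
| $(1/9,\ 1/2)$ | $p^{1/2}$ | $p$ |
| $(1/50,\ 1/9)$ | $p^{2/3}$ | $p$ |
| $(1/289,\ 1/50)$ | $p^{3/4}$ | $p$ |

### 3.2 The Dimension of a Nested Model

Now let candidate $d$ consist of the first $d$ covariates, for $d=0,\dots,p$. Suppose that the full model satisfies Assumption 1, so that every submodel does too. With a known error variance, AIC and BIC correspond to penalties proportional to $d$. Although there are $p+1$ candidates, their number does not enter the cost.

**Corollary 1** *Fix $\kappa>1$, $k\ge1$ and $\varepsilon\in(0,1)$.*

*(a) If $\varepsilon>\eta_k$, an $\varepsilon$-optimal dimension can be found with $O\{(1+\sigma^2p)p^{1-1/k}\}$ evaluations, uniformly over nondecreasing penalty sequences.*

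*(b) If $2\varepsilon<\eta_{k-1}$, there is $\Lambda\in(0,1)$ such that, for the penalties $\lambda_d=\Lambda d/p$, the cost is $\Omega\{(1+\sigma^2p)p^{1-1/k}\}$ as $p\to\infty$.*

*Proof* See Appendix A.7. □

### 3.3 Ridge Regression and Early Stopping

Theorem 1 also covers other quantities used in tuning. The minimum of the ridge objective $L(\theta)+\lambda|\theta|^2$ is $1-\Phi_f$ with $f(x)=x/(x+\lambda)$. The squared norm of the least-squares solution is $\Phi_f$ with $f(x)=1/x$.

The loss after $m$ steps of gradient descent from zero, with gain $a>0$, is $1-\Phi_f$ with $f(x)=1-(1-2ax)^{2m}$. Here $e_{2m}(f)=0<e_{2m-1}(f)$. Predicting this loss to any sufficiently small fixed tolerance therefore takes $\Theta(p^{1-1/(2m)})$ exact evaluations.

## 4 Conclusion

For well-conditioned least squares at a fixed tolerance, a model can be selected with fewer loss evaluations than any one candidate needs to be fitted. A short run of SPSA achieves the optimal order, and adaptivity cannot improve on it.

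The results have several limits. The constants depend on $k$, so the theory does not resolve criterion differences that vanish with $n$, as exact BIC minimization may require. At a threshold $\varepsilon=\eta_k$ we obtain only the bounds from the two neighboring intervals. The noisy lower bound uses Gaussian noise and is not a lower bound for every mini-batch scheme. Finally, we treat only squared loss. Whether a similar separation holds for the clustering, mixture and factor models of [3] remains open.

## Appendix: Proofs

Constants $C$ may change from line to line. They never depend on $p$, $\sigma$ or the algorithm.

### A.1 The Upper Bound in Theorem 1

Take $r=\lceil M(1+\sigma^2p)p^{1-1/k}\rceil$, where $M\ge1$ is chosen below. Algorithm 1 uses $2(k+1)r$ evaluations.

Because $L$ is quadratic, $\hat g(\theta)$ is unbiased for $\nabla L(\theta)=2(A\theta-b)$. Thus

$$
\theta_j=(I-A/\kappa)\theta_{j-1}+b/\kappa-\xi_j, \tag{5}
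$$

where the $\xi_j$ are martingale differences. It follows that $\mathbb E\theta_j=\{I-(I-A/\kappa)^j\}A^{-1}b$. Also $L(-\theta)-L(\theta)=4b^T\theta$. Hence

$$
\mathbb E\hat\Phi-\Phi_f=P(0)(1-\Phi_1)+\int(P-f)\,d\omega .
$$

Since $\omega$ has mass $\Phi_1\le1$, the bias is at most $e_k(f)$ in absolute value.

For the variance, note that $|b|^2\le\kappa$, so $|\nabla L(\theta)|^2\le C(1+|\theta|^2)$. For a unit vector $v$,

$$
\mathbb E\big[(v^T\Delta)^2(\Delta^T\nabla L(\theta))^2\big]\le3|\nabla L(\theta)|^2.
$$

The query points in (2) satisfy $1+|\theta\pm c_\theta\Delta|^2\le4(1+|\theta|^2)$. The noise in each difference quotient therefore has variance at most $8\sigma^2p(1+|\theta|^2)$. Together these bounds give

$$
\mathbb E[(v^T\xi_j)^2\mid\text{past}]\le\frac{C(1+\sigma^2p)}{r}\,(1+|\theta_{j-1}|^2). \tag{6}
$$

Sum (6) over an orthonormal basis and use (5). This yields $\mathbb E(1+|\theta_j|^2)\le Cp^{1/k}\,\mathbb E(1+|\theta_{j-1}|^2)$, so $\mathbb E(1+|\theta_j|^2)\le Cp^{j/k}$ for $j\le k$.

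Next, $\theta_j-\mathbb E\theta_j=-\sum_{i\le j}(I-A/\kappa)^{j-i}\xi_i$. Applying (6) to each term gives

$$
\operatorname{Var}(b^T\theta_j)\le\frac CM\sum_{i\le j}p^{1/k-1}\,p^{(i-1)/k}\le\frac CM .
$$

The noise in Step 5 adds variance at most $C\sigma^2\,\mathbb E(1+|\bar\theta|^2)/r\le C\sigma^2p/r\le C/M$. Thus $\operatorname{Var}\hat\Phi\le C/M$, with $C$ independent of $M$. Chebyshev's inequality proves the upper bound once $M$ is large relative to $\{\varepsilon-e_k(f)\}^{-2}$. □

### A.2 Adaptive Measurements of a Gaussian Vector

Let $X$ be a standard Gaussian vector in a finite-dimensional Euclidean space $\mathcal E$. Let $Z_1,\dots,Z_Q$ be standard normal variables, independent of each other and of $X$. An observer sees

$$
\langle a_t,X\rangle+s_tZ_t,\qquad t=1,\dots,Q,
$$

where $(a_t,s_t)$ is determined by the earlier observations. We say that the measurements have *strength at most $\gamma$* if $|a_t|^2\le\gamma(|a_t|^2+s_t^2)$ always holds.

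View the $t$th measurement as a vector in $\mathcal E\oplus\mathbb R^Q$, and apply Gram–Schmidt in time order. A measurement that depends linearly on the earlier ones must have $s_t=0$; in that case reveal $Z_t$ instead. This produces orthonormal vectors $\tilde q_t$, each determined by the past, and independent standard normal variables $Y_t=\langle\tilde q_t,(X,Z)\rangle$. The field $\mathcal F_t=\sigma(Y_1,\dots,Y_t)$ contains the first $t$ observations.

Let $q_t$ be the component of $\tilde q_t$ in $\mathcal E$. Induction on $t$, using the usual Gaussian conditioning formula, gives

$$
X\mid\mathcal F_t\sim N(\bar X_t,\ I-\Sigma_t),\qquad
\bar X_t=\sum_{i\le t}Y_iq_i,\qquad
\Sigma_t=\sum_{i\le t}q_iq_i^T\preceq I. \tag{7}
$$

Gram–Schmidt leaves the new noise coordinate $s_t$ unchanged and shortens the rest of the measurement vector. Therefore

$$
|q_t|^2\le\gamma. \tag{8}
$$

For a homogeneous polynomial map $F$ on $\mathcal E$, its *Wick version* is $F^\circ(x)=\mathbb E'F(x+\mathrm iX')$. Here $X'$ is an independent copy of $X$, and $\mathbb E'$ averages over primed variables. We use one elementary fact. If $\xi,\xi'$ are independent centered Gaussian vectors with the same covariance, then the law of $\xi+\mathrm i\xi'$ is invariant under multiplication by complex numbers of modulus one. Hence

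$$
\mathbb EF(\xi+\mathrm i\xi')=F(0)\quad\text{for every complex polynomial map }F. \tag{9}
$$

**Lemma 1** *Let $m\ge2$, and let $B$ be an $m$-linear form on $\mathcal E$ with $|B(x_1,\dots,x_m)|\le\prod_i|x_i|$. Put $F(x)=B(x,\dots,x)$ and $H=F^\circ(X)$. For any $Q$ adaptive measurements of strength at most $\gamma$,*

$$
\mathbb E\big(\mathbb E[H\mid\mathcal F_Q]\big)^2\le C_m(\gamma Q)^{m-1}.
$$

*Proof* Write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$ and $\nabla H=(\nabla F)^\circ(X)$. By (9), $\mathbb EH=0$.

Given $\mathcal F_{t-1}$, formula (7) shows that $\mathbb E_tH$ is a polynomial in $Y_t$ with derivative $\langle\mathbb E_t\nabla H,q_t\rangle$. The one-dimensional Gaussian Poincaré inequality and Jensen's inequality give

$$
\mathbb E(\mathbb E_tH-\mathbb E_{t-1}H)^2
\le\mathbb E\langle\mathbb E_t\nabla H,q_t\rangle^2
\le\mathbb E\langle\mathbb E_Q\nabla H,q_t\rangle^2 .
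$$

Sum over $t$. Since $\Sigma_Q\preceq I$, we obtain

$$
\mathbb E(\mathbb E_QH)^2\le\mathbb E|\mathbb E_Q\nabla H|^2. \tag{10}
$$

Given $\mathcal F_Q$, write $X=\bar X_Q+\xi$ and $X'=\xi'+\zeta'$. The vectors $\xi,\xi',\zeta'$ are independent and Gaussian, with covariances $I-\Sigma_Q$, $I-\Sigma_Q$ and $\Sigma_Q$. By (9),

$$
\mathbb E_Q\nabla H=\mathbb E'\,\nabla F(\bar X_Q+\mathrm i\zeta').
$$

The map $\nabla F$ is the diagonal of an $(m-1)$-linear map of norm at most $m$. Consequently

$$
|\mathbb E_Q\nabla H|\le m\,\mathbb E'(|\bar X_Q|+|\zeta'|)^{m-1}.
$$

Burkholder's inequality for Hilbert-space martingales [24] and (8) yield

$$
\mathbb E|\bar X_Q|^{2m-2}\le C_m\,\mathbb E\Big(\gamma\sum_tY_t^2\Big)^{m-1}\le C_m(\gamma Q)^{m-1}.
$$

The same bound holds for $\zeta'$, which is conditionally Gaussian with $\operatorname{tr}\Sigma_Q\le\gamma Q$. Substituting in (10) completes the proof. □

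The exponent $m-1$, rather than $m$, is what makes the final bound sharp.

### A.3 Wick Powers of a Random Matrix

Let $G$ be standard Gaussian in the space of symmetric $p\times p$ matrices with the Frobenius inner product. Put $W=\sqrt{2/p}\,G$. We use the following standard facts [25]:

- The empirical spectral law of $W$ converges in probability to the semicircle law $\mathrm{sc}$ on $[-2,2]$.
- $\|W\|\to2$ in probability, and every moment of $\|W\|$ is bounded uniformly in $p$.
- $\mathbb P(\|W\|>3)$ is exponentially small in $p$.

The orthonormal polynomials for $\mathrm{sc}$ are given by $U_0=1$, $U_1(w)=w$ and $U_{j+1}(w)=wU_j(w)-U_{j-1}(w)$. Define the Wick powers $W^{(j)}=\mathbb E'(W+\mathrm iW')^j$.

**Lemma 2** *For each fixed $j$, $\mathbb E\|W^{(j)}-U_j(W)\|_F^2\le C_j/p$.*

*Proof* Let $\Gamma=W+\mathrm iW'$. For a fixed matrix $D$, we have $\mathbb E[WDW]=\{(\operatorname{tr}D)I+D^T\}/p$. Gaussian integration by parts in $W'$ therefore gives, for $j\ge1$,

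$$
W^{(j+1)}=WW^{(j)}-W^{(j-1)}-\frac jpW^{(j-1)}-\frac1p\sum_{l=1}^{j-1}\mathbb E'\big[(\operatorname{tr}\Gamma^l)\,\Gamma^{j-1-l}\big]. \tag{11}
$$

For $l\ge1$, (9) shows that $\operatorname{tr}\Gamma^l$ has mean zero. Its gradient with respect to $(G,G')$ has norm at most $C\|\Gamma\|^{l-1}$. The $L^q$ Gaussian Poincaré inequality, $\|F-\mathbb EF\|_{L^q}\le C_q\|\nabla F\|_{L^q}$, then bounds every moment of $\operatorname{tr}\Gamma^l$ uniformly in $p$.

Since $\|D\|_F\le\sqrt p\,\|D\|$, the last two terms of (11) have Frobenius norm $O(p^{-1/2})$ in every $L^q$, $q<\infty$. Now compare (11) with the recursion for $U_j$. Starting from $W^{(0)}=I$ and $W^{(1)}=W$, induction and Hölder's inequality show that $\|W^{(j)}-U_j(W)\|_F$ is $O(p^{-1/2})$ in every such $L^q$. □

### A.4 Priors That Cannot Be Reliably Distinguished

Fix real numbers $\alpha$ and $\beta,\tau>0$. Fix also real polynomials $h_0,h_1$ such that

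$$
h_0,h_1\ge\tau^2\ \text{ on }\mathbb R,\qquad
\int w^j(h_1-h_0)\,d\,\mathrm{sc}=0\quad(0\le j\le k-2). \tag{12}
$$

For $s\in[0,1]$, put $h_s=(1-s)h_0+sh_1$. Let $\Pi_s$ be the prior

$$
A=\alpha I+\beta W,\qquad b\mid W\sim N(0,\ h_s(W)/p).
$$

Evaluations return $L(\theta)+\sigma(1+|\theta|^2)Z$, with a fresh standard normal $Z$ each time. A *test* is an algorithm that accepts or rejects. It is defined for all responses, including those from pairs $(A,b)$ outside Assumption 1.

**Lemma 3** *There are constants $\chi\in(0,1)$ and $C$ with the following property. Let a test use $Q\le c(1+\sigma^2p)p^{1-1/k}$ evaluations, where $0<c\le1$, and let $\pi(s)$ be its acceptance probability under $\Pi_s$. Then, for $i=0,1$,*

$$
\pi(1-i)\le6\{\pi(i)+\delta\}^{\chi},\qquad\delta=C\sqrt c+o(1).
$$

*The term $o(1)$ tends to zero as $p\to\infty$, uniformly in $c$, $\sigma$ and the test.*

*Proof* Put $\psi=h_1-h_0$. By (12), $\psi=\sum_{j\ge k-1}\psi_jU_j$, a finite sum. Let $\varphi$ be the indicator of acceptance. We bound $\pi'(s)$ uniformly in $s$.

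*Step 1: the derivative.* Fix $s$. The polynomial $h_s-\tau^2$ is nonnegative on $\mathbb R$, so it equals $f_1^2+f_2^2$ for real polynomials $f_1,f_2$. Their degrees are at most some $D$ independent of $s$. We may thus write

$$
b=p^{-1/2}\{f_1(W)g_1+f_2(W)g_2+\tau g\},
$$

where $g_1,g_2,g$ are standard Gaussian vectors, independent of each other and of $W$.

Condition on $W$. For $s'$ near $s$, the law of $b$ under $\Pi_{s'}$ is obtained by changing the covariance of $\tau g$ from $\tau^2I$ to $\tau^2I+(s'-s)\psi(W)$. Differentiating this Gaussian density gives

$$
\pi'(s)=\frac1{2\tau^2}\,\mathbb E[\varphi S],\qquad S=g^T\psi(W)g-\operatorname{tr}\psi(W). \tag{13}
$$

Differentiation under the expectation over $W$ is valid, because the conditional derivative is bounded by $C\|\psi(W)\|_F$ for every $s$.

*Step 2: conditioning.* Let

$$
\mathcal K=\operatorname{span}\{W^jg_i:\ 0\le j\le D,\ i=1,2\},
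$$

and put $p'=\dim\mathcal K^\perp\ge p-2D-2$. Let $\mathcal G$ be generated by the test's random seed, the vectors $W^jg_i$ for $0\le j\le D+1$ and $i=1,2$, and the projection of $g$ on $\mathcal K$. Write $G_\perp$ for the compression of $G$ to $\mathcal K^\perp$, and $g_\perp,\theta_\perp$ for projections on $\mathcal K^\perp$.

Revealing the vectors $W^jg_i$ in turn amounts to making adaptive exact linear measurements of $G$. These measurements span the orthogonal complement of the symmetric matrices supported on $\mathcal K^\perp$. By (7), given $\mathcal G$, the pair $X=(G_\perp,g_\perp)$ is standard Gaussian.

Both $G-G_\perp$ and $b-\tau p^{-1/2}g_\perp$ are $\mathcal G$-measurable. Hence $L(\theta)$ is a $\mathcal G$-measurable function of $\theta$ plus $\langle a(\theta),X\rangle$, where

$$
a(\theta)=\big(\beta\sqrt{2/p}\ \theta_\perp\theta_\perp^T,\ -2\tau p^{-1/2}\theta_\perp\big).
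$$

We have $|a(\theta)|^2\le C_1(1+|\theta|^2)^2/p$ for a constant $C_1\ge1$. Given $\mathcal G$, the test therefore makes measurements of strength at most $\gamma=C_1/(C_1+\sigma^2p)$, and

$$
\gamma Q\le C_1c\,p^{1-1/k}. \tag{14}
$$

*Step 3: splitting $S$.* Let $V=\sqrt{2/p'}\,G_\perp$, acting on $\mathcal K^\perp$. Define

$$
R_1=\psi(W)-\{\psi(V)\oplus0\},\qquad R_2=\sum_j\psi_j\{U_j(V)-V^{(j)}\}.
$$

Then $S=S_1+S_2+\sum_j\psi_jH_j$, where

$$
S_1=g^TR_1g-\operatorname{tr}R_1,\qquad
S_2=g_\perp^TR_2g_\perp-\operatorname{tr}R_2,\qquad
H_j=g_\perp^TV^{(j)}g_\perp-\operatorname{tr}V^{(j)}.
$$

The subspace $\mathcal K$ and the matrices $R_1,R_2$ are independent of $g$. By Lemma 2, applied in dimension $p'$, we get $\mathbb ES_2^2=2\,\mathbb E\|R_2\|_F^2=O(1/p)$.

The variable $H_j$ is $(2/p')^{j/2}$ times the Wick version of $g_\perp^TG_\perp^jg_\perp$. This polynomial is the diagonal of a $(j+2)$-linear form of norm at most one, because the Frobenius norm dominates the operator norm. Since $\varphi$ is determined by $\mathcal G$ and $\mathcal F_Q$, Lemma 1 and (14) give

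$$
|\mathbb E[\varphi H_j]|^2\le Cp^{-j}(\gamma Q)^{j+1}\le Cc\,p^{1-(j+1)/k}\le Cc\qquad(j\ge k-1). \tag{15}
$$

This is the only place where the matching moments are used.

It remains to treat $S_1$. Let $\Omega=\{\|W\|\le3\}$. On $\Omega$, compression to $\mathcal K^\perp$ changes $W$ by a matrix of bounded rank and bounded norm. Rescaling by $\sqrt{p/p'}$ changes it by a further $O(p^{-1/2})$ in Frobenius norm. Thus $\|W-(V\oplus0)\|_F\le C$ on $\Omega$.

Telescoping each power in $\psi$ gives $\|\psi(W)-\psi(V\oplus0)\|_F\le C$. As $\mathcal K$ has bounded dimension, $\|R_1\|_F\le C$ on $\Omega$. Diagonalizing $R_1$ and using the chi-square moment generating function, we find a constant $C_2$ with

$$
\mathbb E\exp(|S_1|\mathbf 1_\Omega/C_2)\le2.
$$

Jensen's inequality, conditional on acceptance, now yields

$$
\mathbb E[\varphi|S_1|\mathbf 1_\Omega]\le C_2\,\pi(s)\log\{2/\pi(s)\},
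$$

with the convention that the right side is zero when $\pi(s)=0$. Finally, $\mathbb E[|S_1|\mathbf 1_{\Omega^c}]=o(1)$ by the Cauchy–Schwarz inequality, since $\mathbb ES_1^2$ grows at most polynomially and $\mathbb P(\Omega^c)$ is exponentially small.

*Step 4: integration.* Combining these estimates in (13) gives

$$
|\pi'|\le C_3\,\pi\log(2/\pi)+\delta,\qquad\delta=C\sqrt c+o(1)>0.
$$

If $\delta\ge1$, the lemma is trivial. Otherwise put $u=\pi+\delta\in(0,2]$. The function $x\log(6/x)$ is increasing and at least $x$ on $(0,2]$. Hence $|u'|\le(C_3+1)\,u\log(6/u)$, that is,

$$
\Big|\frac d{ds}\log\log\frac6u\Big|\le C_3+1.
$$

Integrating in either direction gives $u(1-i)\le6\{u(i)/6\}^\chi$ with $\chi=e^{-C_3-1}$. □

### A.5 The Lower Bound in Theorem 1

**Lemma 4** *Suppose that $\varepsilon<e_{k-1}(f)$. One can choose $\alpha,\beta,\tau,h_0,h_1$ satisfying (12), and numbers $v_0,v_1$ with $v_1-v_0>2\varepsilon$, so that the following holds. Under $\Pi_i$, Assumption 1 holds with probability tending to one, and $\Phi_f\to v_i$ in probability.*

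*Proof* Set $f(0)=0$. There is an interval $\mathcal I=[\alpha-2\beta,\alpha+2\beta]\subset(1,\kappa)$ such that the best approximation of $f$ on $\{0\}\cup\mathcal I$ by polynomials of degree at most $k-1$ has error greater than $\varepsilon$. Otherwise, best approximants on intervals exhausting $(1,\kappa)$ would have bounded coefficients, and a subsequential limit would contradict $\varepsilon<e_{k-1}(f)$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\mu$ on $\{0\}\cup\mathcal I$ of total variation one that annihilates these polynomials and has $\int f\,d\mu>\varepsilon$. Its positive and negative parts each have mass $1/2$. Restrict them to $\mathcal I$ and multiply by a number slightly below two. This gives positive measures $\omega_1,\omega_0$ of mass less than one, with

$$
\int f\,d(\omega_1-\omega_0)>2\varepsilon,\qquad
\int x^j\,d(\omega_1-\omega_0)=0\quad(1\le j\le k-1).
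$$

Transport the measures $x\,\omega_i(dx)$ to $[-2,2]$ by the substitution $x=\alpha+\beta w$. The resulting measures $\nu_0,\nu_1$ have equal moments of orders $0,\dots,k-2$.

By the Weierstrass theorem, measures of the form $P(w)^2\,\mathrm{sc}(dw)$, with $P$ a polynomial, are weakly dense among finite positive measures on $[-2,2]$. Approximate $\nu_i$ by $P_i^2\,\mathrm{sc}$, and put

$$
\rho=\sum_{j=0}^{k-2}\Big\{\int(P_1^2-P_0^2)U_j\,d\,\mathrm{sc}\Big\}U_j .
$$

The coefficients of $\rho$ tend to zero as the approximation improves. Define

$$
h_1=P_1^2+2\tau^2(1+w^{2k}),\qquad h_0=P_0^2+\rho+2\tau^2(1+w^{2k}).
$$

First choose $\tau$ small. Then make the approximation accurate enough that $|\rho(w)|\le\tau^2(1+w^{2k})$ on $\mathbb R$. Condition (12) holds, and the strict inequalities for $\omega_0,\omega_1$ persist in the form

$$
\int\frac{h_i(w)}{\alpha+\beta w}\,\mathrm{sc}(dw)<1,\qquad v_1-v_0>2\varepsilon,\qquad
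v_i=\int\frac{f(\alpha+\beta w)\,h_i(w)}{\alpha+\beta w}\,\mathrm{sc}(dw).
$$

With probability tending to one, the spectrum of $A$ lies in $[1,\kappa]$. On this event, conditional on $W$, the variable $\Phi_f$ has mean $p^{-1}\operatorname{tr}\{f(A)A^{-1}h_i(W)\}$ and variance $O(1/p)$. The semicircle law gives $\Phi_f\to v_i$. The same argument with $f=1$ shows that $b^TA^{-1}b<1$ with probability tending to one. □

Now suppose that an algorithm estimates $\Phi_f$ within $\varepsilon$ using $Q$ evaluations. Run it $J$ times on the same loss, and accept if most of the estimates exceed $(v_0+v_1)/2$. By Lemma 4 and Hoeffding's inequality,

$$
\pi(0)\le e^{-J/18}+o(1),\qquad\pi(1)\ge1-e^{-J/18}-o(1).
$$

Choose the constant $J$ so that $6(2e^{-J/18})^\chi<1/2$. Then choose $c\in(0,1]$ so that $C\sqrt c<e^{-J/18}/2$, with $C$ as in Lemma 3.

If $JQ\le c(1+\sigma^2p)p^{1-1/k}$, Lemma 3 gives $\pi(1)<1/2$ for all large $p$. This is a contradiction. All the $o(1)$ terms are uniform in $\sigma$, so Theorem 1 follows. □

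### A.6 Proof of Proposition 1

For the upper bound, run (5) with $r=\lceil M(1+\sigma^2p)p\rceil$ for a fixed number $m$ of steps, where $(1-1/\kappa)^{2m}\le\varepsilon/6$. By (6), $\mathbb E|\theta_m-\mathbb E\theta_m|^2\le C/M$. Hence

$$
\mathbb EL(\theta_m)-L^*\le\varepsilon/6+C/M\le\varepsilon/3
$$

for large $M$. Markov's inequality finishes the argument.

For the lower bound, fix $v\in(\varepsilon,1)$. Take $A=I$ and $b=\sqrt{v/p}\,X$, with $X$ standard Gaussian. Assumption 1 holds with probability tending to one, and $L(\hat\theta)-L^*=|\hat\theta-b|^2$.

Under Gaussian noise the measurements have strength at most $\gamma=1/(1+\sigma^2p)$. Condition on the random seed and on $\mathcal F_Q$. By (7) and (8), the covariance of $b$ is at most $I/p$ and has trace at least $v(1-\gamma Q/p)$. Thus $|\hat\theta-b|$ has conditional second moment at least $v(1-\gamma Q/p)$. By the Gaussian Poincaré inequality, its conditional variance is at most $1/p$.

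If $\gamma Q\le cp$ with $v(1-c)>\varepsilon$, the algorithm therefore fails with probability tending to one. □

### A.7 Proofs of Theorem 2 and Corollary 1

*Upper bound in Theorem 2.* By (4), $\varepsilon/2>e_k(1)$. For each candidate, the median of $O(\log N)$ runs of Algorithm 1 estimates $L_j^*$ within $\varepsilon/2$, with failure probability at most $1/(3N)$. When all these estimates are accurate, the candidate with the smallest estimated criterion is $\varepsilon$-optimal.

*Lower bound in Theorem 2.* Apply Lemma 4 with $f=1$ and tolerance $\varepsilon/2$. This gives priors whose explained variances have limits satisfying $v_1-v_0>\varepsilon$.

Take two candidates with disjoint covariates, of dimensions $p$ and $p-1$, and with zero penalties. Give any further candidates fixed losses and penalty two. Draw the first two losses independently from $\Pi_i$ and $\Pi_j$, in their respective dimensions. Any two losses satisfying Assumption 1 can be realized with a common response, as noted after that assumption.

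Repeat the selection algorithm $J$ times, and accept if most runs choose the first candidate. Call the acceptance probability $\pi_{ij}$. When $(i,j)=(0,1)$, only the second candidate is $\varepsilon$-optimal, with probability tending to one. When $(i,j)=(1,0)$, only the first is. Hence

$$
\pi_{01}\le e^{-J/18}+o(1),\qquad\pi_{10}\ge1-e^{-J/18}-o(1).
$$

Suppose that $JQ\le c(1+\sigma^2p)p^{1-1/k}$ with $c$ small. Apply Lemma 3 to one loss at a time, treating the other loss and its noise as part of the random seed. We obtain

$$
\pi_{11}\le6(\pi_{01}+\delta)^\chi,\qquad\pi_{10}\le6(\pi_{11}+\delta)^\chi,\qquad\delta=C\sqrt c+o(1).
$$

Choosing $J$ large and then $c$ small forces $\pi_{10}<1/2$ for large $p$, a contradiction. □

*Corollary 1(a).* Put $\delta=(\varepsilon-\eta_k)/2$. A model with $\lambda_d>\lambda_0+1$ is worse than the empty model and can be discarded. Group the remaining models by the value of $\lfloor(\lambda_d-\lambda_0)/\delta\rfloor$, and keep the largest model in each group. Since $L_d^*$ is nonincreasing in $d$, one of the retained models is $\delta$-optimal. At most $1+1/\delta$ models are retained. Apply the upper bound of Theorem 2 to them, with tolerance $\varepsilon-\delta>\eta_k$.

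*Corollary 1(b).* Lemma 4 with $f=1$ gives $v_0,v_1\in(0,1)$ with $v_1-v_0>2\varepsilon+4\delta$ for some $\delta>0$. Put $\Lambda=(v_0+v_1)/2$ and $p_1=\lceil\delta p\rceil$.

Let $A$ be block diagonal. On the first $p-p_1$ coordinates take $A=I$ and $b=0$. Draw the last block from $\Pi_i$ in dimension $p_1$. Evaluations of the full loss, with noise obeying Assumption 2, can be simulated from evaluations of this last block.

We have $\mathrm{IC}_0=1$, and $\mathrm{IC}_d\ge1$ for all $d\le p-p_1$. Under $\Pi_0$, with probability tending to one, every $d>p-p_1$ satisfies

$$
\mathrm{IC}_d\ge1-v_0+\Lambda(1-\delta)-\delta>1+\varepsilon .
$$

Under $\Pi_1$, with probability tending to one,

$$
\mathrm{IC}_p\le1-v_1+\Lambda+\delta<1-\varepsilon .
$$

Whether an $\varepsilon$-optimal dimension exceeds $p-p_1$ therefore identifies the prior. The repetition argument of Appendix A.5 applies in dimension $p_1\asymp p$ and proves the claim. □
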